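# The Dimension of the Set of Huber M-Estimators in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite algorithms that compute the ℓ₁ estimator from Huber's M-estimator need special precautions when the M-estimator is not unique. We ask how often this happens, and how large the solution set is, when the errors are independent with a common density $f$ that is positive and continuous at its median 0. For a fixed number of unknowns, a regular sequence of bounded designs with $m$ observations, and a Huber parameter $\gamma=O(1/m)$, we find the asymptotic distribution of the dimension of the solution set. For additive $p\times p$ tables, with $f$ smooth and stationary at 0 and $0<\gamma\le(\log p)^2/p$, we locate a sharp threshold for uniqueness. It lies at $2f(0)\gamma p=\log p$ for even $p$ and at half this value for odd $p$. Below the threshold we determine the dimension to first order.

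*Keywords:* Huber's M-estimator, the ℓ₁ estimator, non-uniqueness, volume sampling, two-way tables.

## 1 Introduction

Consider the residuals
$$r(x)=A^Tx-b$$
of a linear model, where $A\in\mathbb R^{n\times m}$ has rank $n$ and columns $a_1,\dots,a_m$. For $\gamma>0$, Huber's M-estimator [8] minimizes $\sum_i\phi(r_i(x),\gamma)$, where
$$\phi(t,\gamma)=\begin{cases}t^2/(2\gamma)&\text{if }|t|\le\gamma,\\ |t|-\gamma/2&\text{if }|t|>\gamma.\end{cases}$$
With $\phi(t,0)=|t|$ we obtain the ℓ₁ estimator. We write $M_\gamma$ for the set of minimizers and $d_\gamma$ for its dimension.

Clark [5] and Li and Swetits [12] studied the structure of $M_\gamma$. Clark and Osborne [6] follow the M-estimator as $\gamma$ decreases, assuming that $d_\gamma=0$. Madsen and Nielsen [13] allow $d_\gamma>0$, but their extrapolation to $\gamma=0$ then involves a singular linear system. Pınar [14] added a safeguard which secures finite termination whichever solution of that system is used. It is natural to ask whether this safeguard concerns exceptional data or typical data. Continuous noise in $b$ rules out ties among the residuals, but it does not make the estimator unique, as the median of an even sample shows.

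Koenker and Bassett [11] gave a criterion for uniqueness of regression quantiles and a formula for their density. Absolutely continuous covariates are a standard sufficient condition for uniqueness; see, e.g., [4]. Kemperman [9] studied ℓ₁ fits of two-way tables. The work closest to ours is that of Knight [10], who found the limiting distribution of the design points in a basic solution; the squared determinants below go back to that paper. We know of no previous result on the distribution of $d_\gamma$ for general designs, or on a threshold for uniqueness of the M-estimator.

The purpose of this paper is to supply such results for independent, identically distributed errors. Both rest on a comparison of the active set with a random set that does not involve $b$. This set consists of a basis, drawn with probability proportional to its squared determinant, and an independent sample of the other observations at rate $2f(0)\gamma$.

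For fixed $n$, regular bounded designs and $\gamma=O(1/m)$, the comparison is asymptotically exact. For instance, the ℓ₁ fit of the main effects in a replicated $2^3$ factorial experiment is unique with limiting probability $1/16$. For $p\times p$ tables, where $n$ grows, we prove a one-sided comparison under a smoothness assumption on $f$. It is strong enough to give the parity-dependent threshold stated in the abstract.

The paper is organized as follows. Section 2 derives the exact distribution of the active set and introduces the sampling model. Section 3 treats a fixed number of unknowns, and Section 4 treats two-way tables.

## 2 Properties

Throughout, $b=A^Tx^0+e$, where the $e_i$ are independent with density $f$ and distribution function $F$. We assume that $F(0)=1/2$ and that $f$ is continuous at 0 with $f_0=f(0)>0$. A translation allows us to take $x^0=0$.

### 2.1 The Solution Set

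A point $x$ belongs to $M_\gamma$ if and only if some $y\in[-1,1]^m$ satisfies
$$Ay=0,\qquad r_i(x)=\gamma y_i\ \text{ if }|y_i|<1,\qquad y_ir_i(x)\ge\gamma\ \text{ if }|y_i|=1.\tag{1}$$
Such a $y$ solves the dual problem, so the same $y$ serves for every minimizer. Thus (1), with $y$ fixed, describes the polytope $M_\gamma$. We put
$$t_i=\tfrac12(1+y_i),\qquad c=\tfrac12\sum_ia_i,$$
so that $Ay=0$ becomes $At=c$. The *active set* at $x$ is $\{i:|r_i(x)|\le\gamma\}$.

An index set $J$ is *spanning* if $A_J$ has rank $n$. An index $i$ in a spanning set $J$ is *essential* if $J\setminus\{i\}$ is not spanning. In that case there is a unique $v_i$ with $v_i^Ta_i=1$ and $v_i^Ta_j=0$ for the other $j\in J$.

Fix a vector $\omega$ outside all hyperplanes spanned by columns of $A$. Let $\Pi_J=\prod_{i\in J}I_i$, where $I_i=(0,1)$ if $i$ is not essential. For essential $i$, let $I_i=[0,1)$ if $v_i^T\omega>0$ and $I_i=(0,1]$ if $v_i^T\omega<0$.

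**Lemma 1** *Almost surely, $\omega^Tx$ has a unique maximizer $\hat x$ on $M_\gamma$. Its active set $J$ is spanning, $t_J\in\Pi_J$, and*
$$d_\gamma=|K|,\qquad K=\{i\in J:t_i\in\{0,1\}\}.$$
*Conversely, if $x$ satisfies (1) with a spanning active set $J$ and $t_J\in\Pi_J$, then $x=\hat x$.*

*Proof:* Let $x$ be a vertex of $M_\gamma$. Its active set $J$ is spanning. With $U=\{j:r_j(x)>\gamma\}$ we have
$$A_Jt_J=w:=c-\sum_{j\in U}a_j,\qquad b_J=A_J^Tx-\gamma(2t_J-\mathbf 1).\tag{2}$$
If $\gamma=0$, then $J$ is almost surely a basis, and all its indices are essential. If $\gamma>0$, let $H_J$ be the orthogonal projection onto the range of $A_J^T$. Then (2) gives
$$t_J=A_J^T(A_JA_J^T)^{-1}w+(2\gamma)^{-1}(I-H_J)(\gamma\mathbf 1-b_J).$$
Row $i$ of $I-H_J$ vanishes only if $i$ is essential. There are finitely many pairs $(J,U)$, and $b$ has a density. Hence, almost surely, $K$ consists of essential indices at every vertex.

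When this holds, (1) shows that near $x$ the set $M_\gamma$ coincides with $x$ plus the cone generated by the independent vectors $y_iv_i$, $i\in K$. So $d_\gamma=|K|$. Moreover, $x$ maximizes $\omega^Tx$ if and only if $y_iv_i^T\omega<0$ for all $i\in K$, and it is then the only maximizer. This condition says that $t_J\in\Pi_J$. The same cone proves the converse. □

From now on $J$ and $w$ refer to $\hat x$. Since $t_i=v_i^Tw$ for essential $i$, the set $K$ is a function $K(J,w)$. For $\gamma>0$, the columns with $|r_i|<\gamma$ have rank $n-d_\gamma$. Thus $d_\gamma$ is also the nullity of the matrix $AW_sA^T$ formed from these columns in [14].

### 2.2 The Distribution of the Active Set

For a spanning set $J$, write $k=|J|$ and $D_J=\det A_JA_J^T$, and let $D=\det AA^T$. Define
$$\Pi_J(w)=\{t\in\Pi_J:A_Jt=w\},\qquad \beta_J(w)=D_J^{-1/2}\operatorname{vol}_{k-n}\Pi_J(w).$$
We abbreviate $s_j=a_j^Tx$ and put
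$$P_J(x,w)=\sum_U\ \prod_{j\in U}F(s_j-\gamma)\prod_{j\notin J\cup U}\bigl(1-F(s_j+\gamma)\bigr).$$
The sum is over the sets $U$ disjoint from $J$ with $\sum_{j\in U}a_j=c-w$. The next formula extends that of [11] to $\gamma>0$ and to non-unique solutions. We use the convention $0^0=1$.

**Lemma 2** *For a Borel set $X\subseteq\mathbb R^n$, the probability of obtaining the pair $(J,w)$ with $\hat x\in X$ is*
$$D_J^{1/2}(2\gamma)^{k-n}\int_{\Pi_J(w)}\int_X\ \prod_{i\in J}f(s_i-\gamma y_i)\,P_J(x,w)\,dx\,dt.\tag{3}$$

*Proof:* For fixed $w$, use (2) to change variables from $b_J$ to $(x,t_J)$. The vector $t_J$ ranges over a translate of the null space of $A_J$, which is orthogonal to the range of $A_J^T$. The Jacobian is therefore $D_J^{1/2}(2\gamma)^{k-n}$. By Lemma 1, it remains to require that $t_J\in\Pi_J$ and that the other residuals exceed $\gamma$ in size with an admissible pattern of signs. Given $b_J$, the last requirement has probability $P_J(x,w)$. □

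### 2.3 A Sampling Model

Suppose that all columns lie in the group $\Lambda=\mathbb Z^l\times\mathbb R^{n-l}$. Let $\nu$ be counting measure times Lebesgue measure, on $\Lambda$ and on its translates. Put $\rho=2f_0\gamma$, which we assume to be less than 1, and perform the following experiment.

1. Draw a basis $B$ with probability $(\det A_B)^2/D$.
2. Form a set $R$ by including each index outside $B$ independently with probability $\rho$.
3. Draw $\xi$ uniformly from the compact quotient $(c+\Lambda)/A_B\mathbb Z^n$.

Define
$$d^*=\#\bigl\{i\in B:\ (A_B^{-1}\xi)_i\in\mathbb Z\ \text{ and }\ (A_B^{-1}a_j)_i=0\text{ for all }j\in R\bigr\}.\tag{4}$$
Let $Q$ be the measure on pairs $(J,w)$, $w\in c+\Lambda$, with $\nu$-density
$$Q(J,w)=\frac{D_J}{D}\,\rho^{k-n}(1-\rho)^{m-k}\,\beta_J(w).\tag{5}$$

The following lemma combines two known ideas: the decomposition of a volume sample into a basis and independent points [7], and the partition of unity by box splines [1].

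**Lemma 3** *$Q$ is a probability measure, under which $(J,|K(J,w)|)$ has the distribution of $(B\cup R,d^*)$.*

*Proof:* By the Cauchy–Binet formula, the factor in front of $\beta_J$ in (5) is the probability that $B\cup R=J$. Fix any basis $B\subseteq J$ and parametrize $\Pi_J(w)$ by $t'=t_{J\setminus B}$. This gives
$$\beta_J(w)=\frac1{|\det A_B|}\int_{(0,1)^{J\setminus B}}\mathbf 1\Bigl\{A_B^{-1}(w-A_{J\setminus B}t')\in\prod_{i\in B}I_i\Bigr\}\,dt'.$$
If $i\in B$ is not essential, the $i$th coordinate depends on $t'$, so we may replace $I_i$ by $[0,1)$. For each $t'$, the admissible $w\in c+\Lambda$ then form a fundamental domain for $A_B\mathbb Z^n$, of measure $|\det A_B|$. Hence $\int\beta_J\,d\nu=1$.

The essential indices are the $i\in B$ satisfying the second condition in (4), and for these $v_i^Tw=(A_B^{-1}w)_i$. Their coordinates, taken modulo 1, therefore have the same joint distribution as those of $A_B^{-1}\xi$. □

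## 3 A Fixed Number of Unknowns

In this section $n$ and $\Lambda$ are fixed and $m\to\infty$. We call a sequence of designs *regular* if it satisfies the following assumption.

**(A)** The columns lie in a fixed bounded subset of $\Lambda$. Their empirical distribution converges weakly to a measure $\mu$ whose support generates a dense subgroup of $\Lambda$.

After a linear change of variables, (A) covers replicated designs with positive limiting frequencies. It also holds almost surely for independent columns drawn from any bounded distribution whose support spans $\mathbb R^n$. Let $\Sigma=\int aa^Td\mu$, and let $g$ be the $N(0,\Sigma/4)$ density. We need a local limit theorem of the type proved by Stone [16].

**Lemma 4** *Assume (A). Let $u=\sum_j\varepsilon_ja_j$, with a bounded number of indices omitted, where the $\varepsilon_j\in\{0,1\}$ are independent and $\max_j|E\varepsilon_j-\frac12|\to0$. If $(c-Eu)/\sqrt m\to z$, then*
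$$m^{n/2}P(c-u\in C)=g(z)\,\nu\bigl(C\cap(c+\Lambda)\bigr)+o(1)$$
*uniformly over convex subsets $C$ of a fixed ball.*

*Proof:* After bounded translations of $c$ and $C$, we may assume that $c\in\Lambda$. For $\theta\in[-\pi,\pi]^l\times\mathbb R^{n-l}$ and large $m$,
$$|Ee^{i\theta^Tu}|\le\exp\Bigl(-\tfrac14\sum_j\sin^2(\theta^Ta_j/2)\Bigr).$$
By (A), this is at most $e^{-\alpha m|\theta|^2}$ near 0, and at most $e^{-\alpha m}$ on any compact set excluding 0, for suitable $\alpha>0$. Fourier inversion, the central limit theorem and dominated convergence give
$$m^{n/2}Eh(c-u)\to g(z)\int h\,d\nu$$
for every continuous integrable $h$ on $\Lambda$ whose Fourier transform has compact support.

Apply this to a strictly positive such function, multiplied by arbitrary characters. Lévy's continuity theorem shows that $m^{n/2}$ times the law of $c-u$ converges vaguely to $g(z)\nu$. A ball meets finitely many cosets of $\{0\}\times\mathbb R^{n-l}$. On each of them we use the fact that weak convergence to an absolutely continuous measure is uniform over convex sets [15]. □

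**Theorem 1** *Assume (A) and $0\le\gamma=O(1/m)$. Then the total variation distance between the distributions of $(J,d_\gamma)$ and $(B\cup R,d^*)$ tends to zero.*

*Proof:* Fix $k$. For a spanning set $J$ of size $k$ and a set $K$ of essential indices, let
$$\beta_{J,K}(w)=\beta_J(w)\,\mathbf 1\{K(J,w)=K\}.$$
This function is proportional to the volume of parallel sections of a convex set, so its upper level sets are convex. Its support lies in a fixed ball. Since $\beta_J\le1/|\det A_B|$ for every basis $B\subseteq J$, the functions $D_J\beta_{J,K}$ are uniformly bounded.

In (3), restrict to $x=z/\sqrt m$ with $|z|\le M$. Uniformly in $z$ and $J$, the product of densities is $f_0^k(1+o(1))$, and
$$P_J(x,w)=(1+o(1))(1-\rho)^{m-k}P(c-u=w).$$
Here $u=\sum_{j\notin J}\varepsilon_ja_j$, and $\varepsilon_j$ is the indicator of $r_j>\gamma$ conditioned on $|r_j|>\gamma$. Thus $E\varepsilon_j=\frac12+f_0s_j+o(m^{-1/2})$, and $(c-Eu)/\sqrt m=-f_0\Sigma z+o(1)$. Applying Lemma 4 to the level sets, we obtain
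$$m^{n/2}D_J\,E\beta_{J,K}(c-u)=g(f_0\Sigma z)\,D_J\int\beta_{J,K}\,d\nu+o(1).$$
The error is uniform, because the lemma applies along any sequence of sets $J$ and convergent points $z$.

Now $\int g(f_0\Sigma z)\,dz=(f_0^n\det\Sigma)^{-1}$ and $D\sim m^n\det\Sigma$. Given $\epsilon>0$, a large $M$ therefore yields
$$P(J,K)\ge(1-\epsilon)\,Q(J,K)-\rho^{k-n}o(m^{-n}).$$
There are $O(m^k)$ pairs $(J,K)$ of this size, and $\rho=O(1/m)$, so the last terms sum to $o(1)$. Under $Q$ the size of $J$ is tight. Hence $\sum_{J,K}(Q(J,K)-P(J,K))_+\to0$. Both measures have mass one, and Lemmas 1 and 3 complete the proof. □

**Example 1** Replicate the $2^3$ factorial design $N$ times and fit the main effects. The columns are $(1,z)$ with $z\in\{0,1\}^3$, and $c=N(4,2,2,2)$ is integral. Among the quadruples of design points, 56 have determinant $\pm1$, two have determinant $\pm2$, and the others are singular.

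Take $\gamma=0$. A basis of the first kind gives $d^*=4$. A basis of the second kind is drawn with probability $8/64$. For it, $A_B^{-1}\xi$ is equally likely to be $0$ or $(\frac12,\frac12,\frac12,\frac12)$ modulo 1. Hence
$$P(d_0=0)\to\tfrac1{16},\qquad P(d_0=4)\to\tfrac{15}{16}.$$

**Example 2** Consider $l$ groups with separate intercepts and limiting proportions $\mu_h>0$. Add $n-l$ covariates, drawn independently for each observation from a common density of bounded support.

If $B$ contains $n_h\ge1$ members of group $h$, the Cauchy–Binet formula shows that the mean of $(\det A_B)^2$ over the covariates is proportional to $\prod_hn_h$. By the law of large numbers, the vector $(n_h-1)$ is therefore asymptotically multinomial, with $n-l$ trials and probabilities $\mu_h$.

A coordinate of $A_B^{-1}\xi$ can be integral with positive probability only if the corresponding row of $A_B^{-1}$ vanishes on the covariates. This happens exactly when that observation is the only member of its group in $B$. The coordinate then equals half the group size, modulo 1.

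Consequently, $d_\gamma$ is asymptotically distributed as *the number of groups of even size that are missed by $n-l+\mathrm{Poisson}(2f_0\gamma m)$ independent draws from $(\mu_h)$.* With two groups of even size and one continuous covariate, the ℓ₁ estimators form a segment with probability tending to one.

## 4 Two-Way Tables

We now fit row and column effects to a $p\times p$ table with one observation per cell. One effect is fixed at zero, so $m=p^2$, $n=2p-1$ and $\Lambda=\mathbb Z^n$.

After a change of sign of the column effects, $A$ is the reduced incidence matrix of the complete bipartite graph $K_{p,p}$. Cells are edges, bases are spanning trees, and essential indices are bridges. Every basis has determinant $\pm1$, and $D=p^{2p-2}$. With $L=AA^T$, the projection $H=A^TL^{-1}A$ has entries
$$H_{ee'}=\frac{\mathbf 1\{\text{same row}\}+\mathbf 1\{\text{same column}\}}p-\frac1{p^2}.\tag{6}$$

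We let $p\to\infty$ under the following assumption.

**(B)** $f(t)=f_0\bigl(1+f_2t^2+O(|t|^3)\bigr)$ near 0 for some constant $f_2$, and $0<\gamma\le(\log p)^2/p$.

The normal, logistic, Student and symmetrically contaminated normal densities have such an expansion. In the proofs we rescale $b$ and $\gamma$ so that $f_0=1/2$. Then $\rho=\gamma=O((\log p)^2/p)$.

### 4.1 Two Estimates

**Lemma 5** *Fix a sufficiently small $\delta>0$. With probability tending to one, $|a_e^T\hat x|\le\delta$ for all cells $e$, and all degrees in $J$ are at most $2\delta p$.*

*Proof:* Put $\epsilon=\delta/6$. Let $Y^\theta_e=1$ if $b_e<\theta$, and $Y_e^\theta=-1$ otherwise. Consider the four values $\theta=\pm\gamma,\ \pm(\epsilon-\gamma)$. By Hoeffding's inequality, with probability tending to one, the sums of $Y^\theta$ over all rectangles are within $o(p^2)$ of their means, and the sums over rows and columns are within $o(p)$.

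Assign values $z_v$ to the vertices so that $s_{ij}=z_i-z_j$ and the column values have median 0. Summing $Ay=0$ over the vertices with value above $h$ gives
$$\sum_{z_i>h\ge z_j}y_{ij}+\sum_{z_j>h\ge z_i}(-y_{ij})=0.$$
In the first sum, $y_{ij}\ge Y_{ij}^{-\gamma}$, whose mean is $o(1)$. If $z_i>h+\epsilon$, then $y_{ij}\ge Y_{ij}^{\epsilon-\gamma}$, whose mean exceeds a positive constant. The second sum is symmetric. Hence only $o(p^2)$ cells join a value above $h+\epsilon$ to a value at most $h$.

Taking $h=0$, we find that all but $o(p)$ rows have value at most $\epsilon$. Taking $h=\epsilon$, we find that all but $o(p)$ columns have value at most $2\epsilon$. A vertex with value above $3\epsilon$ would then have a nonzero line sum of $y$, which is impossible. By symmetry all values lie in $[-3\epsilon,3\epsilon]$.

Finally, an active cell satisfies $|b_e|\le\delta+\gamma$. With probability tending to one, no row or column has more than $2\delta p$ such cells. □

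Write $\|\cdot\|$ for the distance to $2\pi\mathbb Z$. The next estimate uses the localization familiar from the enumeration of 0–1 matrices with given line sums [3].

**Lemma 6** *There is $\delta_0\in(0,1/6]$ with the following property for large $p$. If weights $\lambda_e\in[0,1]$ satisfy $\sum_{e\ni v}(1-\lambda_e)\le\delta_0p$ at every vertex $v$, then*
$$\int_{[-\pi,\pi]^n}\exp\Bigl(-\tfrac18\sum_e\lambda_e\|a_e^T\theta\|^2\Bigr)\frac{d\theta}{(2\pi)^n}\le2\Bigl(\frac2\pi\Bigr)^{n/2}\det\Bigl(\sum_e\lambda_ea_ea_e^T\Bigr)^{-1/2}.$$

*Proof:* Regard $\theta$ as $2p$ points on the circle, modulo rotation. Let $\tau(S)$ be the weighted number of spanning trees after deletion of a vertex set $S$. The determinant above is $\tau(\emptyset)\le p^{2p}$. Hence the region where $\sum_e\lambda_e\|a_e^T\theta\|^2>\delta_0p^2$ is negligible.

Outside this region the unweighted sum is at most $11\delta_0p^2$. So some column has a position $\varphi$ with all but $O(\delta_0p)$ rows within $\pi/16$ of it. It follows that all but $O(\delta_0p)$ columns lie within $\pi/8$ of $\varphi$.

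Let $S$ be the set of vertices farther than $\pi/4$ from $\varphi$, so that $|S|=O(\delta_0p)$. For small $\delta_0$, each vertex of $S$ is joined with total weight at least $p/2$ to vertices within $\pi/8$ of $\varphi$. These edges contribute at least $p|S|/16$ to the weighted sum. The vertices outside $S$ lie in an arc of length $\pi/2$, where circular distances are ordinary distances. By Gaussian integration, a given $S$ contributes at most
$$e^{-p|S|/128}(2/\pi)^{(n-|S|)/2}\,\tau(S)^{-1/2}.$$

The weighted Laplacian on the complement of $S$ has second eigenvalue at least $p-|S|-2\delta_0p\ge p/2$. Let $L'$ be this Laplacian with one vertex grounded. The trace of $L'^{-1}$ is a sum of fewer than $2p$ effective resistances, each at most $4/p$. Fischer's determinant inequality gives
$$\tau(\emptyset)\le p^{|S|}\det(L'+|S|I)\le(e^8p)^{|S|}\tau(S).$$
The nonempty sets $S$ together therefore contribute $o(1)$ times the bound for $S=\emptyset$. □

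### 4.2 Comparison with the Sampling Model

**Theorem 2** *Assume (B). There is a constant $C$, depending only on $f$, such that*
$$P(\mathcal E)\le C\,Q(\mathcal E)^{1/2}+o(1)$$
*uniformly over all sets $\mathcal E$ of pairs $(J,w)$.*

*Proof:* We bound (3) on the event of Lemma 5. The constants below do not depend on $\delta$, provided that $\delta$ is small. Its value is fixed in Step 3.

Let $J_1$ consist of the edges of $J$ that meet a vertex of degree greater than $p^{1/10}$ in $J$. Let $J_0=J\setminus J_1$, and write $k_i=|J_i|$. Then $k_0\le p^{11/10}$. With $\bar s_{i\cdot}$ and $\bar s_{\cdot j}$ denoting the row and column means of the fitted table $(s_e)$, put
$$V(x)=p\sum_i\bar s_{i\cdot}^4+p\sum_j\bar s_{\cdot j}^4.$$
The fitted table is additive, so $\sum_es_e^4=O(V)$ and $\sum_{J_0}s_e^4=O(p^{-9/10}V)$. Since $|s|^3\le p^{1/2}s^4+p^{-3/2}$, we get
$$\sum_es_e^4+\sum_{e\in J_0}|s_e|^3=O(V+1).\tag{7}$$

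*Step 1: the integrand.* Write $F(s-\gamma)=\frac12e^{\psi+h}$ and $1-F(s+\gamma)=\frac12e^{\psi-h}$. For $|s|\le\delta$, assumption (B) gives
$$e^\psi\cosh h=1-\gamma(1+f_2s^2)+O(\gamma^3+\gamma|s|^3),\qquad e^\psi\sinh h=s+O(|s|^3+\gamma^3).$$
Hence
$$h=\frac s{1-\gamma}+O(|s|^3+\gamma^3),\qquad \psi=\log(1-\gamma)-\frac{s^2}2-(1+f_2)\gamma s^2+O(s^4+\gamma^3).\tag{8}$$

The sum defining $P_J$ runs over the signs $y_j$, $j\notin J$, that satisfy
$$\sum_{j\notin J}y_ja_j=g:=-\sum_{i\in J}y_ia_i.$$
Define
$$z=-L^{-1}\sum_{i\in J_0}y_ia_i,\qquad \sigma_e=a_e^Tz,\qquad \eta_j=h(s_j)-\frac{s_j}{1-\gamma}+\sigma_j.$$
By (6), $|\sigma_e|\le3p^{-9/10}$. Let $Y_j$ be independent signs with means $\tanh\eta_j$. Then, exactly,
$$P_J(x,w)=\exp\Bigl(\sum_{j\notin J}\psi(s_j)+\bigl(\tfrac x{1-\gamma}-z\bigr)^Tg\Bigr)\prod_{j\notin J}\cosh\eta_j\cdot P\Bigl(\sum_{j\notin J}Y_ja_j=g\Bigr).\tag{9}$$

Put $\Delta=V(x)+k_1+1$. We use (7), (8) and the inequalities $|\sigma||s|^3\le\sigma^4+s^4$ and $\gamma|s|\le|s|^3+\gamma^{3/2}$. Each edge of $J_1$ contributes $O(1)$ to each expression below, and we obtain
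$$\begin{aligned}
\sum_{j\notin J}\psi(s_j)&=(m-k)\log(1-\gamma)-\bigl(\tfrac12+(1+f_2)\gamma\bigr)x^TLx+\tfrac12\sum_{J_0}s_e^2+O(\Delta),\\
\bigl(\tfrac x{1-\gamma}-z\bigr)^Tg&=(x-z)^TLz+O(\Delta),\\
\sum_{j\notin J}\log\cosh\eta_j&\le\tfrac12z^TLz+O(\Delta),\\
\sum_{i\in J}\log f(s_i-\gamma y_i)&=-k\log2+f_2\sum_{J_0}s_e^2+O(\Delta).
\end{aligned}\tag{10}$$

*Step 2: the last factor in (9).* For $|u|\le\pi/2$,
$$\cos^2u+\tanh^2\eta\,\sin^2u\le e^{-u^2}(1+12\eta^2u^2)\le e^{-(1-12\eta^2)u^2}.$$
For $\eta=\eta_j$, the left side is the squared modulus of the characteristic function of $(1+Y_j)/2$ at $2u$. Fourier inversion therefore bounds the last factor in (9) by the integral in Lemma 6, with $\lambda_e=0$ on $J$ and $\lambda_e=1-12\eta_e^2$ elsewhere. The hypothesis of that lemma holds for small $\delta$.

Write
$$L^{-1/2}\Bigl(\sum_e\lambda_ea_ea_e^T\Bigr)L^{-1/2}=I-N_0-N_1,$$
where $N_0$ collects the edges of $J_0$. Both $N_0$ and $N_1$ are positive semidefinite. By (6), the spectral radius of $N_0+N_1$ is at most $3\delta_0\le1/2$, and that of $N_0$ is at most $3p^{-9/10}$. Moreover,
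$$\operatorname{tr}N_0=k_0n/m,\qquad \operatorname{tr}N_0^2=o(1),\qquad \operatorname{tr}N_1=O(\Delta).$$
Since $-\log(1-t)\le t+t^2$ on $[0,1/2]$, it follows that
$$P\Bigl(\sum_{j\notin J}Y_ja_j=g\Bigr)\le(2/\pi)^{n/2}D^{-1/2}\exp\Bigl(\frac{k_0n}{2m}+O(\Delta)\Bigr).\tag{11}$$

*Step 3: integration over $x$.* Define
$$\Phi(x)=(f_2+\tfrac12)\sum_{J_0}s_e^2-(f_2+1)\gamma\sum_es_e^2.$$
By (9)–(11), the integrand of (3) is at most
$$2^{-k}(1-\gamma)^{m-k}(2/\pi)^{n/2}D^{-1/2}\exp\Bigl(-\tfrac12(x-z)^TL(x-z)+\Phi(x)+\frac{k_0n}{2m}+O(\Delta)\Bigr).$$
Put $x'=x-z$, with fitted values $s'_e$, so that $|s'_e|\le2\delta$. Replacing $x$ by $x'$ in $\Phi$ and $V$ costs $O(V(x')+1)$ in the exponent. This follows from (7) and the inequalities
$$|s'\sigma|\le|s'|^3+|\sigma|^{3/2},\qquad \gamma|s'\sigma|\le s'^4+|\gamma\sigma|^{4/3}.$$
The integral thus involves $(2\pi)^{n/2}D^{-1/2}$ times an expectation over $x'\sim N(0,L^{-1})$. We separate $\Phi$ from $V$ in this expectation by the Cauchy–Schwarz inequality.

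In standard normal coordinates, $\Phi$ has the matrix $N=(f_2+\frac12)N_0-(f_2+1)\gamma I$, and $\operatorname{tr}N^2=o(1)$. Hence $(Ee^{2\Phi})^{1/2}=e^{\operatorname{tr}N+o(1)}$. The leading terms combine to give
$$\operatorname{tr}N+\frac{k_0n}{2m}=(f_2+1)\,n\Bigl(\frac{k_0}m-\gamma\Bigr)=O\Bigl(\frac{|k-\gamma m|}p+k_1\Bigr).$$

The row means of $s'$ are independent $N(0,1/p)$ variables, and so are the column means. For a standard normal $Z$ and a constant $C'$ with $16C'\delta^2<1$,
$$E\bigl[e^{C'Z^4/p};\,Z^2\le4\delta^2p\bigr]\le1+\frac{C'}pE\bigl[Z^4e^{Z^2/4}\bigr]=1+O(1/p).$$
Separate the rows from the columns by another use of Cauchy–Schwarz, and fix $\delta$ small enough. The factor involving $V$ then has bounded expectation on the region $\max_e|s'_e|\le2\delta$.

Insert these bounds in (3) and compare with (5). The probability of $(J,w)$, together with the event of Lemma 5, is at most $\Psi(J)\,Q(J,w)$, where
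$$\Psi(J)=\exp\Bigl(C_1\bigl(1+k_1+|k-\gamma m|/p\bigr)\Bigr).$$

*Step 4: the second moment of $\Psi$.* Under $Q$, the variable $k-n$ is binomial with parameters $m-n$ and $\gamma$. By Hoeffding's inequality, $|k-\gamma m|/p$ has bounded exponential moments of every fixed order.

The probability that $B$ contains $j$ given edges is a principal minor of $H$ [2], and so is at most $(n/m)^j$. The probability that $J$ contains them is therefore at most $(\gamma+2/p)^j$. If $k_1=j>0$, then $J$ has $j$ edges meeting a set of at most $2jp^{-1/10}$ vertices. A union bound gives
$$Q(k_1=j)\le\Bigl((2p+1)^{2p^{-1/10}}\cdot2e\,p^{9/10}(\gamma+2/p)\Bigr)^j.$$
The base tends to zero. Hence $E_Q\Psi^2=O(1)$, and the theorem follows from Cauchy–Schwarz and Lemma 5. □

### 4.3 The Threshold for Uniqueness

Let $T(\zeta)=\sum_{q\ge1}q^{q-1}\zeta^q/q!$ be the tree function, which satisfies $T(1/e)=1$. Put
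$$\kappa=2f_0\gamma p,\qquad \zeta=e^{-1-\kappa},\qquad
\bar d=\begin{cases}2p\,T(\zeta)&\text{for even }p,\\ p\,\bigl(T(\zeta)+T(-\zeta)\bigr)&\text{for odd }p.\end{cases}$$

**Theorem 3** *Assume (B).*

*(a) If $\bar d\to\infty$, then $d_\gamma/\bar d\to1$ in probability.*

*(b) If $\bar d\to0$, then the M-estimator is unique with probability tending to one.*

*In particular, along even $p$ the probability of uniqueness tends to 1 if $\kappa-\log p\to+\infty$, and to 0 if $\kappa-\log p\to-\infty$. Along odd $p$ the same holds with $\frac12\log p$ in place of $\log p$.*

*Proof:* By Theorem 2 and Lemma 3, it suffices to prove (a) and (b) for $d^*$.

A vertex set $X$ with $q_1$ rows and $q_2$ columns, where $q=q_1+q_2$, is joined to its complement by $e(X)=qp-2q_1q_2$ cells. If a bridge $i$ cuts off $X$, then $v_i^Tc\equiv e(X)/2$ modulo 1. Thus $d^*$ counts the bridges of $B\cup R$ that cut off a set of *admissible* size $q$, meaning that $qp$ is even.

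Let $\tau(q_1,q_2)$ be the number of spanning trees of $K_{q_1,q_2}$. It equals $q_1^{q_2-1}q_2^{q_1-1}$ when both arguments are positive. The probability that exactly one edge of $B\cup R$ leaves $X$ is
$$\tau(q_1,q_2)\,\tau(p-q_1,p-q_2)\,e(X)\,p^{2-2p}\,(1-\gamma)^{e(X)-1}.\tag{12}$$
Let $Z_q$ be the number of such sets of size $q$. For fixed $q$, (12) is asymptotic to $\tau(q_1,q_2)\,q\,p^{1-q}\zeta^q$. Every labelled tree has two bipartite colourings, so $\sum_{q_1}\binom q{q_1}\tau(q_1,q-q_1)=2q^{q-2}$. Therefore
$$EZ_q=(1+o(1))\,2p\,\frac{q^{q-1}}{q!}\,\zeta^q.\tag{13}$$

Two distinct sets counted by $Z_q$ are disjoint when $q<p$. For large $p$, each is attached by its bridge to the remainder of the graph. The count leading to (12) shows that their joint probability is asymptotic to the product of their probabilities. Hence
$$\operatorname{Var}Z_q\le EZ_q+o\bigl((EZ_q)^2\bigr).\tag{14}$$

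It remains to control the large sets. Fix $q_0\ge4$, and let $\epsilon(q_0)$ be the tail of the series $T(1/e)$ beyond $q_0$. By (13) with $\gamma=0$, the tree $B$ has on average $2p(\epsilon(q_0)+o(1))$ edges with more than $q_0$ vertices on both sides. If the smaller side $X$ has size $q$, then $e(X)\ge qp/2$. Such an edge therefore remains a bridge of $B\cup R$ with probability at most $2e^{-2\kappa}$.

For both parities, $\bar d\ge2p\,e^{-2-2\kappa}$. So the expected number of these bridges is at most a constant times $(\epsilon(q_0)+o(1))\bar d$. The same bound holds for the tail of the series defining $\bar d$.

Now sum (13) over the admissible $q\le q_0$ and let $q_0\to\infty$. This gives $Ed^*\sim\bar d$, which proves (b). If $\bar d\to\infty$, then (14) gives $Z_q-EZ_q=o(\bar d)$ in probability for each admissible $q$. Markov's inequality for the tail completes the proof of (a).

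The last assertions follow because $\bar d$ has order $pe^{-\kappa}$ for even $p$ and order $pe^{-2\kappa}$ for odd $p$. □

The two thresholds have different causes. For even $p$, a single row or column can be free to move. For odd $p$ this is impossible, and the smallest free set is a row and a column joined by an active cell.

## 5 Conclusions

We have shown that non-uniqueness of Huber's M-estimator is common in standard designs, even when the errors are continuous. For regular designs with a fixed number of unknowns and $\gamma=O(1/m)$, formula (4) gives the asymptotic distribution of the dimension of the solution set. For square tables satisfying (B), uniqueness fails below an explicit threshold of order $(\log p)/p$. When $\gamma=O(1/p)$, the nullity of the continuation system is of the same order as the number of unknowns. A method that follows $M_\gamma$ down to $\gamma=0$ on such a table must therefore expect the singular systems for which the safeguard of [14] was designed.

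Our results concern one value of $\gamma$ at a time, within the stated ranges. They do not cover responses with ties, and Section 4 does not cover the Laplace density.
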